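# Compressed Lee Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariates tighten Lee (2009) bounds. This paper asks how far the covariates can be compressed before the bounds widen. For a scalar outcome, the sign of the selection effect and one score per endpoint suffice. With $J$ well-chosen cells, an endpoint loses order $J^{-2}$, whatever the number of covariates. For the identified set of $d\ge2$ outcomes, the worst-case loss has exact order $(\log J)^{-d/(d-1)}$ with the best $J$ cells and $L^{-d/(d-1)}$ with the best $L$ regressors. Both rates come from one fact: the trimming quantile has $d/2$ square-integrable derivatives in the direction of projection, even if the outcome density has none. As a result, in every fixed dimension, $o(\sqrt N)$ scalar quantile regressions deliver an asymptotically exact confidence region for the sharp identified set.

## 1 Introduction

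In many experiments the outcome is seen only in a subsample that the treatment helps to select. Wages, for instance, are recorded only for the employed, and a training program changes who is employed. The average effect on the always-takers, who would be observed in either arm, is then partially identified. Pretreatment covariates are the main tool for narrowing the bounds.

Lee (2009) uses covariates by sorting subjects into a few cells, namely five groups of predicted wage in his JobCorps study. Semenova (2025) conditions on the entire covariate vector, lets it determine the sign of the selection effect, and extends the bounds to several outcomes. With several outcomes, her estimator requires a quantile regression for every linear combination of them. One approach keeps five cells and the other keeps a continuum of functions. How much of the covariate vector do the sharp bounds actually use?

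This paper answers the question without restricting the dimension of the covariates or the way they affect the outcomes. The table reports the worst-case widening under the best compression. Each rate is proved from above and below.

| Target | Compression | Widening | Widening is $o(N^{-1/2})$ if |
|---|---|---|---|
| One endpoint | $J$ cells | $J^{-2}$ | $J\gg N^{1/4}$ |
| Both endpoints | $J$ cells | $J^{-1}$ | $J\gg N^{1/2}$ |
| Set for $d\ge2$ outcomes | $J$ cells | $(\log J)^{-d/(d-1)}$ | $\log J\gg N^{(d-1)/(2d)}$ |
| Set for $d\ge2$ outcomes | $L$ regressors | $L^{-d/(d-1)}$ | $L\gg N^{(d-1)/(2d)}$ |

For one outcome, Lee's discretization is nearly lossless if it is applied to the right score. With two outcomes, a single partition may need exponentially many cells.

Regressors do much better, since the exponent $(d-1)/(2d)$ stays below $1/2$ for every $d$. The direct way to compute the set is to bound $L$ linear combinations and intersect the halfspaces. Even for a ball, this has error of order at least $L^{-2/(d-1)}$ (Glasauer and Gruber, 1997), so it needs $L\gg N^{(d-1)/4}$ quantile regressions. I instead interpolate the trimming thresholds across directions. With ten outcomes, the requirement falls from $N^{2.25}$ to $N^{0.45}$.

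**Literature review.** The starting point, Lemma 1, is not new. It is the threshold representation of a trimmed mean (Rockafellar and Uryasev, 2000). Its one-sided robustness is used by Dorn, Guo and Kallus (2025) and, for Lee bounds, by Ji, Lei and Spector (2023). Semenova (2025) points out the central role of the borderline wage in her moment function. Long and Hudgens (2013) study when a covariate tightens bounds for a binary outcome. Deja (2026) characterizes lossless strata for bounds that are maxima or minima of finitely many affine terms, where finitely many strata suffice. Lemma 2 is the analog for trimming, and Theorem 2 rests on the classical quantization rate (Graf and Luschgy, 2000).

For multiple outcomes, Semenova (2025, Appendix B) derives the support function and its Gaussian limit under unconditional monotonicity, using sparse linear quantile fits in all directions. Kurisu, Okamoto and Otsu (2026) extend the identified set to outcomes in metric spaces, and allow for discretized covariates. To my knowledge, neither the cost of discretization nor the number of regressions required has been determined. Theorems 1 and 3–5 are the main contribution.

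Directional quantiles are studied by Kong and Mizera (2012). The proof of their smoothness combines the Sobolev estimate for the Radon transform (Natterer, 1986) with an inverse function argument of the kind in Campbell, Hencl and Konopecký (2015). Sobolev regularity is also transferred through the Radon transform in recent work on sliced Wasserstein distances (arXiv:2612.26989). The entropy bound and the adaptive subdivision used below are due to Birman and Solomjak (1967).

Section 2 reviews the bounds and identifies the sufficient score. Section 3 establishes its smoothness. Section 4 gives the compression rates, and Section 5 the estimator. Appendix A contains the proofs.

## 2 Bounds with the Full Covariate Vector

### 2.1 Overview of generalized Lee bounds

Let $D$ be a binary treatment, $S(1),S(0)$ the potential selection indicators, and $Y(1),Y(0)\in\mathbb R^d$ the potential outcomes. The data are $W=(X,D,S,S\cdot Y)$, where $S=S(D)$ and $Y=Y(D)$. The target is
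$$\beta_0=\mathbb E[Y(1)-Y(0)\mid S(1)=S(0)=1].$$
Write $s(j,x)=\Pr(S=1\mid D=j,X=x)$, $\tau(x)=s(1,x)-s(0,x)$ and $G=G(X)=\operatorname{sign}\tau(X)\in\{1,-1,0\}$.

**Assumption 1 (Selection model).**

(a) The vector $(Y(1),Y(0),S(1),S(0),X)$ is independent of $D$, and $\mu_j=\Pr(D=j)>0$ is known.

(b) Almost surely, $S(1)\ge S(0)$ if $G=1$, $S(1)\le S(0)$ if $G=-1$, and $S(1)=S(0)$ if $G=0$.

(c) $s(j,x)\ge\kappa>0$ and $\|Y\|\le1$.

Part (b) is conditional monotonicity. Under it, the always-takers' share is $\pi_{AT}=\mathbb E\min_j s(j,X)$. For a unit vector $q$, let $\sigma(q)$ be the sharp upper bound on $q'\beta_0$. This is the generalized Lee bound of Semenova (2025) for the scalar outcome $q'Y$. It is the support function of Lee's identified set
$$\mathcal B=\{\beta:\ q'\beta\le\sigma(q)\text{ for all unit }q\}.$$

When $G(x)\ne0$, the bound trims the arm with the higher selection rate. Let $\nu_x$ be the law of $Y$ given $(D=1,S=1,X=x)$ if $G(x)=1$, and the law of $-Y$ given $(D=0,S=1,X=x)$ if $G(x)=-1$. Put
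$$\bar s(x)=\max_j s(j,x),\qquad p(x)=\min_j s(j,x)/\bar s(x).$$
Let $F_q(\cdot\mid x)$ be the CDF of $q'V$ for $V\sim\nu_x$. The bound keeps the top share $p(x)$ of this distribution. The cutoff is the *borderline outcome*
$$b(q,x)=\inf\{t:\ F_q(t\mid x)\ge1-p(x)\}.$$
Set $b(q,x)=0$ if $G(x)=0$. The definition applies to every $q\in\mathbb R^d$. Since $\|V\|\le1$, the map $q\mapsto b(q,x)$ is positively homogeneous and 1-Lipschitz.

### 2.2 Threshold-based approach

Let $A_1=DS/\mu_1$ and $A_0=(1-D)S/\mu_0$. For a threshold $t$, define
$$\psi_g(W;q,t)=\begin{cases}A_1(q'Y-t)_+-A_0(q'Y-t),&g=1,\\ A_0(-q'Y-t)_+-A_1(-q'Y-t),&g=-1,\\ (A_1-A_0)\,q'Y,&g=0.\end{cases}$$
For an integrable threshold function $t(\cdot)$, put $\sigma(q;t)=\mathbb E\psi_G(W;q,t(X))/\pi_{AT}$.

**Lemma 1 (Cost of a wrong threshold).** Under Assumption 1,
$$\sigma(q;t)-\sigma(q)=\frac1{\pi_{AT}}\,\mathbb E\Big[1\{G\ne0\}\,\bar s(X)\int_{b(q,X)}^{t(X)}\big(F_q(y\mid X)-1+p(X)\big)\,dy\Big]\ge0.\tag{2.1}$$

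A *summary* is a function $Z$ of $X$ that determines $G$. Keeping the sign preserves conditional monotonicity. Let $\sigma_Z(q)$ be the sharp bound for a researcher who observes $Z$ in place of $X$.

**Lemma 2 (Minimal sufficient score).** Under Assumption 1, $\sigma_Z(q)$ is the minimum of $\sigma(q;t)$ over thresholds that are functions of $Z$. Thus $\sigma_Z(q)=\sigma(q)$ if $b(q,X)$ is almost surely a function of $Z$. The converse holds when the quantile $b(q,X)$ is almost surely unique on $\{G\neq0\}$.

**Remark 2.1 (Predicted wage).** Suppose $d=1$, $G=1$, and selected treated wages follow $Y=m(X)+v(X)\varepsilon$, with $v>0$ and $\varepsilon$ independent of $X$. The score for the upper bound is $m(X)+v(X)Q_\varepsilon(1-p(X))$. The predicted wage $m(X)$ is therefore sufficient when $v$ and $p$ are constant, but not in general.

## 3 Smoothness of the Borderline Outcome

**Assumption 2 (Bounded density).** If $G(x)\ne0$, then $\nu_x$ has a Lebesgue density bounded by $\bar f$.

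**Assumption 3 (Regular quantile).** There are $\underline f>0$ and $\rho\in(0,1]$ with the following property. If $G(x)\ne0$ and $\|q\|=1$, the density of $F_q(\cdot\mid x)$ is at least $\underline f$ within distance $\rho$ of $b(q,x)$.

Assumption 2 concerns the joint density, so it is stronger than a bound on the densities of projections. Assumption 3 is the usual condition for quantile regression. It implies $|\tau(x)|\ge\kappa\underline f\rho$ whenever $\tau(x)\ne0$. Neither assumption requires a density to be continuous.

Below, $c$ and $C$ are positive constants that depend only on $d$ and the constants in the assumptions. Put $\Lambda(e)=\min(e^2,|e|)$. Bounding the integrand in (2.1) gives
$$\sigma(q;t)-\sigma(q)\le C\,\mathbb E\big[1\{G\ne0\}(t(X)-b(q,X))^2\big]\quad\text{under Assumptions 1–2},\tag{3.1}$$
$$\sigma(q;t)-\sigma(q)\ge c\,\mathbb E\big[1\{G\ne0\}\Lambda(t(X)-b(q,X))\big]\quad\text{under Assumptions 1–3}.\tag{3.2}$$
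Compressing the covariates thus amounts to approximating the random function $b(\cdot,X)$.

By homogeneity, $b(\cdot,x)$ is determined by its values on the $2d$ faces of the cube $[-1,1]^d$. Each face is a copy of $[-1,1]^{d-1}$. Let $H^s$ denote the $L_2$ Sobolev space of order $s$.

**Theorem 1 (Directional smoothness).** Let $d\ge2$ and let Assumptions 1–3 hold. For every $x$ and every face $\Omega$,
$$\|b(\cdot,x)\|_{H^{d/2}(\Omega)}\le C.$$
The statement fails for every order above $d/2$. If $d=2$, Assumption 3 is not needed.

Each additional outcome adds one dimension to the set of directions, but it also adds half a derivative. This is why the exponents in Section 4 stay above one as $d$ grows.

## 4 Compressed Lee Bounds

Let $\omega$ be the uniform distribution on the unit sphere. The loss $\sup_q(\sigma_Z-\sigma)$ is the Hausdorff distance between the two identified sets. The smaller loss $\int(\sigma_Z-\sigma)\,d\omega$ is half the increase in mean width.

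The lower bounds use *$p$-designs*. These are laws that satisfy Assumptions 1–3 with $G\equiv1$ and a constant $p(x)\equiv p$. They obey Lee's unconditional monotonicity, so every function of $X$ is a summary.

### 4.1 Cells for finitely many directions

**Theorem 2 (Finitely many bounds).** Fix distinct unit vectors $q_1,\dots,q_K$. The constants may depend on these vectors.

(a) Under Assumptions 1–2, for every $J\ge3$ some summary with at most $J$ values satisfies
$$\max_k\,[\sigma_Z(q_k)-\sigma(q_k)]\le CJ^{-2/K}.$$

(b) For each $p\in(0,1)\setminus\{1/2\}$ there is a $p$-design in which, for all $J$, every summary with at most $J$ values satisfies
$$\max_k\,[\sigma_Z(q_k)-\sigma(q_k)]\ge cJ^{-2/K}.$$

The cells in (a) are obtained by rounding the scores $b(q_k,X)$. For a scalar outcome, $K=1$ gives one endpoint and $K=2$ gives the interval. It therefore pays to use separate partitions for the two endpoints.

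### 4.2 Cells for the identified set

**Theorem 3 (Cost of discretization).** Let $d\ge2$ and $J\ge3$.

(a) Under Assumptions 1–3, some summary with at most $J$ values satisfies
$$\sup_q\,[\sigma_Z(q)-\sigma(q)]\le C(\log J)^{-d/(d-1)}.$$

(b) For each $p\in(0,1)$ there is a $p$-design, with constants depending only on $(d,p)$, in which every summary with at most $J$ values satisfies
$$\int[\sigma_Z(q)-\sigma(q)]\,d\omega\ge c(\log J)^{-d/(d-1)}.$$

The design in (b) has only $O(\log J)$ independent discrete covariates. The loss concerns identification, so no estimator can undo it. It is relevant whenever one coarsening must serve all outcomes, as in a public-use data file.

**Remark 4.1 (A single design).** The design in (b) depends on $J$. Mix the designs of Lemma A.2 with $n=2^j$, using observed group labels and weights proportional to $j^{-2}$. Since (2.1) is additive across groups, this one law has loss at least $c(\log J)^{-d/(d-1)}(\log\log J)^{-2}$ for all large $J$.

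### 4.3 Regressors for the identified set

**Definition 4.1 (Interpolated threshold).** A *grid* is a partition of each face of $[-1,1]^d$ into cubes. It is *regular* if the cubes are equal. Place $\lceil d/2\rceil+1$ equally spaced points along each axis of each cube. Denote the resulting nodes by $\bar q_l$, and put $q_l=\bar q_l/\|\bar q_l\|$.

For a unit vector $q$, let $\bar q=q/\|q\|_\infty$ and let $\Delta(q)$ be the cube containing $\bar q$. If $\bar q_l$ is a node of $\Delta(q)$, let $P_l$ be its tensor Lagrange polynomial on that cube and set $w_l(q)=P_l(\bar q)\|\bar q_l\|/\|\bar q\|$. Otherwise set $w_l(q)=0$. Define
$$b_L(q,x)=\sum_l w_l(q)\,b(q_l,x).$$

The number of nonzero weights and the sum $\sum_l|w_l(q)|$ are bounded in terms of $d$ alone.

**Theorem 4 (Number of regressors).** Let $d\ge2$ and let $L$ exceed a constant that depends on $d$.

(a) Under Assumptions 1–3, some grid with at most $L$ nodes satisfies
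$$\sup_q\,[\sigma(q;b_L(q,\cdot))-\sigma(q)]\le CL^{-d/(d-1)}.$$
The finest regular grid with at most $L$ nodes satisfies the same bound with $\int d\omega$ in place of $\sup_q$.

(b) For each $p\in(0,1)$ there is a $p$-design, with constants depending only on $(d,p)$, in which every vector of regressors $B(X)\in\mathbb R^L$ satisfies
$$\int\inf_{\zeta\in\mathbb R^L}[\sigma(q;B'\zeta)-\sigma(q)]\,d\omega\ge cL^{-d/(d-1)}.$$

In the worst case, then, no dictionary improves on the rate attained by the scores of $L$ scalar problems. For $d=2$, which covers wage growth, Theorems 3(a) and 4(a) do not need Assumption 3. In that case $\tau(X)$ may cross zero continuously.

**Remark 4.2 (Nonlinear indices).** Suppose the thresholds are functions of $L$ indices in $[-1,1]$, with Lipschitz constant polynomial in $L$. Rounding the indices changes the bound by $O(L^{-3})$ and produces $J$ cells with $\log J=O(L\log L)$. By Theorem 3(b), the worst-case loss is at least of order $(L\log L)^{-d/(d-1)}$.

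## 5 Estimation and Inference

In this Section, $W_1,\dots,W_N$ are independent draws from a fixed law. Let $\chi_g(W)=A_0$ if $g=1$ and $\chi_g(W)=A_1$ otherwise, so that $\mathbb E\chi_G=\pi_{AT}$.

**Algorithm 1 (Compressed Lee bounds).** Take the finest regular grid with at most $L$ nodes, and split the sample in half.

1. On each half, fit $\widehat G(\cdot)$ and $\widehat b_l(\cdot)\in[-1,1]$, which estimate $G(\cdot)$ and $b(q_l,\cdot)$.
2. For each observation $i$, use the fits from the other half to form $\widehat G_i$ and $\widehat t_i(q)=\sum_lw_l(q)\widehat b_l(X_i)$. Put $\widehat\psi_i(q)=\psi_{\widehat G_i}(W_i;q,\widehat t_i(q))$ and $\widehat\chi_i=\chi_{\widehat G_i}(W_i)$.
3. Compute
$$\widehat\pi_{AT}=\frac1N\sum_i\widehat\chi_i,\qquad\widehat\sigma(q)=\frac{\sum_i\widehat\psi_i(q)}{N\widehat\pi_{AT}},\qquad\widehat h_i(q)=\frac{\widehat\psi_i(q)-\widehat\sigma(q)\widehat\chi_i}{\widehat\pi_{AT}}.$$
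4. Draw independent standard normal $U_i$. Let $\widehat k$ be the $(1-\alpha)$-quantile of $\sup_qN^{-1/2}\sum_iU_i\widehat h_i(q)$ given the data. Report
$$CR=\{\beta:\ q'\beta\le\widehat\sigma(q)+\widehat k/\sqrt N\text{ for all unit }q\}.$$

**Assumption 4 (First-stage rates).** For each half, $\Pr_X(\widehat G\ne G)=o_P(N^{-1/2})$ and
$$\delta_N^2:=\max_l\mathbb E_X\big[1\{\widehat G=G\ne0\}(\widehat b_l(X)-b(q_l,X))^2\big]=o_P(N^{-1/2}).$$

These are the usual $N^{-1/4}$ conditions, and they do not restrict the type of learner. Under Assumption 3, the first follows from $\mathbb E_X(\widehat\tau-\tau)^2=o_P(N^{-1/2})$ by thresholding $\widehat\tau$ at $\pm\kappa\underline f\rho/2$.

Define $h(W,q)=[\psi_G(W;q,b(q,X))-\sigma(q)\chi_G(W)]/\pi_{AT}$. This function is bounded, centered and Lipschitz in $q$. Hence $\mathbb G_N(q)=N^{-1/2}\sum_ih(W_i,q)$ converges weakly, in the supremum norm, to a continuous Gaussian process $\mathbb G$.

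**Theorem 5 (Compressed Lee bounds: asymptotic theory).** Let $d\ge2$ and let Assumptions 1–4 hold. Suppose $L\le N$ and $L/N^{(d-1)/(2d)}\to\infty$. Then, uniformly in $q$,
$$\sqrt N(\widehat\sigma(q)-\sigma(q))=\mathbb G_N(q)+R_N(q)+o_P(1),$$
where $R_N\ge0$ and $\int R_N\,d\omega=o_P(1)$. Moreover:

(a) For $\omega$-almost every $q$, $R_N(q)=o_P(1)$. If $d=2$, then $\sup_qR_N(q)=o_P(1)$.

(b) If $\sup_q\mathbb G(q)$ is continuously distributed, then $\Pr(\mathcal B\subseteq CR)\to1-\alpha$.

Interpolation can only push the bound outward, and it does so appreciably only on a vanishing fraction of directions. The choice $L=\sqrt N/\log N$ meets the conditions for every fixed $d$.

**Conclusion.** A sharp Lee bound depends on the covariates through the selection sign and one borderline outcome per direction. Cells approximate this information well for one outcome and poorly for several. Interpolating it across directions is rate-optimal and needs fewer than $\sqrt N$ regressions. The results treat $d$ as fixed, and the smallest grid grows at least exponentially in $d$. For $d\ge3$, two questions remain open: whether Assumption 3 can be dropped, and whether the grid that attains the uniform bound in Theorem 4(a) can be learned from the data.

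## Appendix A. Proofs

### A.1 Notation and cited results

Let $O\subset\mathbb R^r$ be a bounded box. For integer $s$, put $|u|^2_{s,O}=\int_O\|\nabla^su\|^2$. For $s=j+1/2$, put
$$|u|^2_{s,O}=\int_O\int_O\frac{\|\nabla^ju(v)-\nabla^ju(v')\|^2}{\|v-v'\|^{r+1}}\,dv'\,dv.$$
The proofs use five standard facts.

**(F1)** (Gagliardo–Nirenberg; Nirenberg, 1959.) For integers $1\le j\le s$,
$$\|\nabla^ju\|_{L_{2s/j}(O)}\le C\big(|u|_{s,O}^{j/s}\|u\|_\infty^{1-j/s}+\|u\|_\infty\big).$$

**(F2)** (Trace; McLean, 2000, Ch. 3.) For $s>1/2$, restriction to a coordinate slice of $O$ is bounded from $H^s$ to $H^{s-1/2}$.

**(F3)** (Birman and Solomjak, 1967.) For $s>r/2$ and $\delta\le1$, the unit ball of $H^s(O)$ is covered by $\exp(C\delta^{-r/s})$ supremum-norm balls of radius $\delta$.

**(F4)** (Bramble–Hilbert with Sobolev embedding; Dupont and Scott, 1980.) Let $s>r/2$ and let $\Delta$ be a cube of side $\ell$. If equispaced tensor Lagrange interpolation $I_\Delta$ reproduces polynomials of degree below $s$, then $\sup_\Delta|u-I_\Delta u|^2\le C\ell^{2s-r}|u|^2_{s,\Delta}$.

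**(F5)** (Groemer, 1996, Sec. 3.4.) The operator $Tg(q)=\int_{q'\theta>0}g(\theta)\,d\omega(\theta)$ multiplies spherical harmonics of odd degree $j$ by a number $\lambda_j$, where $|\lambda_j|=c_d\,\Gamma(j/2)/\Gamma((j+d)/2)\ge cj^{-d/2}$.

### A.2 Proofs for Section 2

**Proof of Lemma 1.** Suppose $G(x)\ne0$. Up to the contribution of the untrimmed arm's outcomes, which does not involve $t$, the conditional mean of $\psi_G$ is
$$\bar s(x)\big[\mathbb E_{\nu_x}(q'V-t)_++p(x)t\big].$$
This is convex in $t$, with right derivative $\bar s(x)(F_q(t\mid x)-1+p(x))$. It is minimized at $b(q,x)$. The minimum equals $\bar s(x)p(x)$ times the mean of the top share $p(x)$ of $q'V$.

At $t=b(q,x)$, the conditional mean of $\psi_G$ is therefore $\min_js(j,x)$ times the conditional Lee bound. The same holds when $G(x)=0$. Averaging over $X$ gives $\sigma(q;b(q,\cdot))=\sigma(q)$, and integrating the derivative gives (2.1). ∎

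**Proof of Lemma 2.** Since $Z$ determines $G$, the sign of $\mathbb E[\tau(X)\mid Z]$ is $G$. Assumption 1 thus holds for $Z$, with the same $G$, $\pi_{AT}$ and $\psi_G$. Lemma 1 applied to $Z$ gives the first claim. By (2.1), a threshold attains $\sigma(q)$ exactly when it is almost surely a $(1-p(X))$-quantile of $F_q(\cdot\mid X)$ on $\{G\ne0\}$. ∎

### A.3 Proofs for Section 3

I use the following observation twice. Suppose a scalar variable has density at least $\underline f$ within $\rho$ of a quantile. Adding independent noise bounded by $\epsilon$ moves the quantile by at most $\epsilon$. The new density is an average of shifts of the old one, so it is at least $\underline f$ within $\rho-2\epsilon$ of the new quantile.

**Lemma A.1 (Odd dimensions).** Let $k=2m-1\ge3$. Let $V=(V_1,V_-)\in\mathbb R\times\mathbb R^{k-1}$ satisfy $\|V\|\le A$ and have a density $f\le A$. Fix $u_0\in(0,1)$ and a box $O\subseteq(-1,1)^{k-1}$. For $v\in O$, let $b(v)$ be the $u_0$-quantile of $V_1+v'V_-$. Suppose the density of this variable is at least $1/A$ within $1/A$ of $b(v)$. Then $\|b\|_{H^{k/2}(O)}\le C(k,A,O)$.

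**Proof.** Convolve $f$ with a smooth kernel of radius $\epsilon$. For small $\epsilon$, the hypotheses hold with $2A$, and the quantiles converge uniformly as $\epsilon\to0$. By weak lower semicontinuity of the norm, it suffices to treat smooth $f$.

*Step 1. Derivatives of the CDF.* Let $F(v,t)=\Pr(V_1+v'V_-\le t)$ and $\mathcal R_g(v,t)=\int g(t-v'z,z)\,dz$. Then $\partial_tF=\mathcal R_f$ and $\partial_{v_i}F=-\mathcal R_{z_if}$, so $\|\nabla F\|_\infty\le C$. Likewise, every derivative of $F$ of order $m$ equals $\pm\partial_t^{m-1}\mathcal R_g$, where $g=z^\alpha f$ and $|\alpha|\le m$.

The Fourier transform of $\mathcal R_g(v,\cdot)$ at frequency $\lambda$ is $\hat g(\lambda,\lambda v)$. The map $(\lambda,v)\mapsto(\lambda,\lambda v)$ has Jacobian $|\lambda|^{k-1}$, and $k-1=2(m-1)$. By Plancherel's identity,
$$\iint|\partial_t^{m-1}\mathcal R_g|^2\,dt\,dv=C\iint|\lambda|^{k-1}|\hat g(\lambda,\lambda v)|^2\,d\lambda\,dv=C'\|g\|_2^2\le C''.$$
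Apply (F1) with $s=m-1$ to the components of $\nabla F$ on $O'=O\times(-kA,kA)$. This gives
$$\|\nabla^{j+1}F\|_{L_{2(m-1)/j}(O')}\le C,\qquad1\le j\le m-1.\tag{A.1}$$

*Step 2. Inversion.* Let $\mathcal U=(u_0-A^{-2},u_0+A^{-2})$. For $(v,u)\in O\times\mathcal U$, define $Q(v,u)$ by $F(v,Q(v,u))=u$. Then $|Q(v,u)-b(v)|<1/A$, so $\partial_tF\ge1/A$ at $(v,Q)$. Hence $Q$ is smooth, with
$$\nabla Q=(-\nabla_vF,\,1)/\partial_tF\quad\text{evaluated at }(v,Q).$$
In particular, $Q$ and $\nabla Q$ are bounded.

By induction, each derivative of $Q$ of order $j\in\{2,\dots,m\}$ is a finite sum of terms
$$\Psi(\nabla F)\prod_i\partial^{\alpha_i}F,\qquad|\alpha_i|\ge2,\quad\sum_i(|\alpha_i|-1)=j-1,$$
evaluated at $(v,Q)$. Here $\Psi$ is a polynomial in $\nabla F$ and $1/\partial_tF$, so it is bounded.

Since $\sum_i(|\alpha_i|-1)/(2(m-1))\le1/2$, Hölder's inequality and (A.1) bound each product in $L_2(O')$. The substitution $u=F(v,t)$ has $du\le C\,dt$. Therefore $\|Q\|_{H^m(O\times\mathcal U)}\le C$.

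*Step 3. Trace.* We have $b=Q(\cdot,u_0)$ and $m-1/2=k/2$. Apply (F2). ∎

**Proof of Theorem 1.** After permuting and reflecting coordinates, the face is $\{(1,v)\}$. Since $1\le\|(1,v)\|\le\sqrt d$, the density of $(1,v)'V$ is at least $\underline f/\sqrt d$ within $\rho$ of its quantile. For odd $d$, Lemma A.1 applies directly.

For even $d$, append to $V$ an independent coordinate $U$ that is uniform on $[-1,1]$. For $|z|<\rho/4$, the density of $(1,v)'V+zU$ is at least $\underline f/\sqrt d$ within $\rho/2$ of its quantile. Lemma A.1 with $k=d+1$ bounds this quantile, as a function of $(v,z)$, in $H^{(d+1)/2}$. The function is continuous and equals $b(\cdot,x)$ at $z=0$. Now apply (F2).

For $d=2$, the Lipschitz property already gives the $H^1$ bound. Finally, suppose the theorem held with some order $s>d/2$. The proof of Theorem 3(a) would then give the rate $(\log J)^{-2s/(d-1)}$, contradicting Theorem 3(b). ∎

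### A.4 Proofs for Section 4

#### A.4.1 Upper bounds

**Proof of Theorem 2(a).** Split $[-1,1]$ into $m$ equal intervals, where $m$ is the largest integer with $2m^K+1\le J$. Let $Z$ record $G$ and the interval containing each $b(q_k,X)$. Use the midpoints as thresholds, and apply Lemma 2 and (3.1). ∎

**Proof of Theorem 3(a).** Apply Theorem 1 and (F3) on each face, with $r=d-1$ and $s=d/2$. The functions $b(\cdot,x)$ are covered by $\exp(C\delta^{-2(d-1)/d})$ supremum-norm balls of radius $\delta$. Let $Z$ record $G$ and the first ball that contains $b(\cdot,X)$.

With the center of the ball as the threshold, (3.1) bounds the loss by $C\delta^2$ in every direction. For large $J$, take $\delta$ to be a sufficiently large multiple of $(\log J)^{-d/(2(d-1))}$. For bounded $J$, take $Z=G$. ∎

**Proof of Theorem 4(a).** By Theorem 1, there is a function $\gamma\ge0$ on the faces, with $\int\gamma\le C$, such that
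$$\mathbb E|b(\cdot,X)|^2_{d/2,\Delta}\le\int_\Delta\gamma\quad\text{for every cube }\Delta.$$
Indeed, take $\gamma$ to be the expected integrand of the seminorm. For odd $d$, extend the inner integral to the whole face.

Suppose $\Delta(q)$ has side $\ell$. Since $2s-r=1$, (F4) gives the first bound in
$$\mathbb E\big(b_L(q,X)-b(q,X)\big)^2\le C\min\Big\{\ell\int_{\Delta(q)}\gamma,\ \ell^2\Big\}.\tag{A.2}$$
The second bound holds because $b$ is Lipschitz and interpolation reproduces constants.

For the regular grid, $\ell\asymp L^{-1/(d-1)}$, and each cube corresponds to $\omega$-measure at most $C\ell^{d-1}$. The $\omega$-integral of (A.2) is thus at most $C\ell^d\le CL^{-d/(d-1)}$. Apply (3.1).

For the uniform bound, fix $\epsilon\le1$. Starting from the faces, bisect a cube along all axes whenever $\ell\int_\Delta\gamma>\epsilon$. The number of cubes split in generation $j$ is at most $C\min\{2^{j(d-1)},2^{-j}/\epsilon\}$. The two terms cross at $2^{jd}=1/\epsilon$, so the sum over $j$ is at most $C\epsilon^{-(d-1)/d}$.

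The final grid therefore has at most $C\epsilon^{-(d-1)/d}$ nodes. By (A.2) and (3.1), its loss is at most $C\epsilon$ in every direction. Take $\epsilon$ to be a sufficiently large multiple of $L^{-d/(d-1)}$. ∎

#### A.4.2 Lower bounds

Every design below has $s(1,x)=1/2$, $s(0,x)=p/2$ and $S(1)\ge S(0)$. Given $X=x$, the outcomes are independent of selection, $Y(0)$ is uniform on the unit ball, and $Y(1)\sim\nu_x$.

The density of $\nu_x$ will be bounded above and below on the unit ball. Its quantiles then stay away from $\pm1$, so Assumptions 2–3 hold. Let $f_0$ be the uniform density on the ball and $\varphi$ the density of its one-dimensional projection.

**Proof of Theorem 2(b).** Let $t_0\ne0$ be the $(1-p)$-quantile of $\varphi$. The hyperplanes $\{q_k'y=t_0\}$ are distinct and meet the open ball. On the $k$-th, pick a point of the open ball that lies on no other. Near it, pick two small congruent balls $O_k^+$ and $O_k^-$. They lie above and below the $k$-th hyperplane, respectively, and on the same side of each other hyperplane. Choose them at positive distance from all $K$ hyperplanes.

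Let $X$ be uniform on $[-\eta,\eta]^K$, and give $\nu_x$ the density
$$f_0+\sum_k\Big(\int_{t_0}^{t_0+x_k}\varphi\Big)\frac{1_{O_k^+}-1_{O_k^-}}{\operatorname{vol}(O_k^+)}.$$
For small $\eta$, this lies between $f_0/2$ and $2f_0$. It also gives $\nu_x(q_k'y>t_0+x_k)=p$, so $b(q_k,x)=t_0+x_k$.

A summary with $J$ values yields at most $J$ vectors of $K$ thresholds. Cubes of half-side $\delta=\eta(2J)^{-1/K}$ around these vectors cover at most half of the range of $(b(q_k,X))_k$. By (3.2), the $K$ losses sum to at least $c\delta^2$. ∎

Theorems 3(b) and 4(b) follow from the next lemma, with $n=\lceil8d\log J\rceil$ and $n=4dL$, respectively.

**Lemma A.2 (An incompressible design).** Let $d\ge2$, $p\in(0,1)$ and $n\ge1$. There is a $p$-design, with constants depending only on $(d,p)$, that has the following property. The $\omega$-average loss is at least $cn^{-d/(d-1)}$ for every summary with $J\le e^{n/(8d)}$ values, and for every vector of $L\le n/(4d)$ regressors.

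**Proof.** *Step 1. Perturbations.* Let $\delta=c_dn^{-1/(d-1)}$ with $c_d$ small. Choose points $\theta_1,\dots,\theta_n$ such that the $2n$ spherical caps of radius $\delta$ around $\pm\theta_j$ are disjoint. By rescaling and rotating a fixed bump, choose smooth odd functions $\phi_j$ that are supported on the $j$-th pair of caps and integrate to zero over each cap, with
$$|\phi_j|\le1,\qquad\|\nabla\phi_j\|\le C/\delta,\qquad\int\phi_j^2\,d\omega\ge c/n.$$

For $z\in\mathbb R^n$, put $g_z=\sum_jz_j\phi_j$. Since the supports are disjoint, $\|g_z\|_2^2\ge c\|z\|^2/n$ and $\|\nabla g_z\|_2^2\le C\delta^{-2}\|g_z\|_2^2$. Harmonics of degree $j$ have Laplace eigenvalue $j(j+d-2)$. At least half of $\|g_z\|_2^2$ therefore lies in degrees below $C/\delta$, and only odd degrees occur. By (F5), $\|Tg_z\|_2^2\ge c\delta^d\|z\|^2/n$.

Let $a(q)=(T\phi_j(q))_{j\le n}$ and $M=\int aa'\,d\omega$. Each $\phi_j$ has support of measure at most $1/n$, so $|a_j(q)|\le1/n$. Also, $a_j(q)=0$ unless $|q'\theta_j|\le\delta$, an event of $\omega$-measure at most $C\delta$. As $1/n\asymp\delta^{d-1}$, we obtain
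$$M\succeq c_1\frac{\delta^d}{n}I_n,\qquad\operatorname{tr}M\le C_1\delta^d,\qquad\|a(q)\|^2\le\frac1n.\tag{A.3}$$

*Step 2. Medians.* For $\xi\in\{\pm1\}^n$ and small $\eta>0$, let $\nu^*_\xi$ have density $f_0(y)(1+\eta g_\xi(y/\|y\|))$. Let $b^*(q,\xi)$ be the median of its projection on $q$. We have
$$\nu^*_\xi(q'y>0)=\tfrac12+\eta\,a(q)'\xi,\qquad|a(q)'\xi|\le1.$$
The projected density lies between $(1-\eta)\varphi$ and $(1+\eta)\varphi$. Hence $|b^*|\le C\eta$, and between $0$ and $b^*$ the density is $\varphi(0)(1+O(\eta))$. With $\bar\eta=\eta/\varphi(0)$, it follows that
$$b^*(q,\xi)=\bar\eta\,\big(a(q)'\xi+r(q,\xi)\big),\qquad|r(q,\xi)|\le C\eta\,|a(q)'\xi|.$$

Let $\xi$ be uniform. By (A.3), we can fix $\eta$, depending only on $d$, so small that
$$|b^*|<\frac1{4\sqrt d},\qquad\mathbb E\,b^*(q,\xi)^2\le\frac1n,\qquad\int\mathbb E\,r^2\,d\omega\le\frac{c_1\delta^d}8.\tag{A.4}$$

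*Step 3. The medians cannot be compressed.* For a linear space $\mathcal L$ of functions of $\xi$, put
$$\epsilon(q)=\inf_{t\in\mathcal L}\mathbb E\Lambda\big(t(\xi)-b^*(q,\xi)\big).$$
I claim that $\int\epsilon\,d\omega\ge c\delta^d$ in each of two cases. Both arguments use $\|u+v\|^2\ge\|u\|^2/2-\|v\|^2$.

*Case (i): $\mathcal L$ consists of all functions of a variable $Z=Z(\xi)$ with at most $e^{n/4}$ values.* Clipping $t$ to $[-1,1]$ does not increase the loss, and $\Lambda(e)\ge e^2/2$ for $|e|\le2$. Hence $2\epsilon(q)\ge\mathbb E\operatorname{Var}(b^*\mid Z)$.

Write $I(\cdot\,;\cdot)$ for mutual information. Pinsker's inequality and the independence of the $\xi_j$ give
$$\mathbb E\|\mathbb E[\xi\mid Z]\|^2\le2\sum_jI(\xi_j;Z)\le2I(\xi;Z)\le n/2.$$
Thus $\tilde\xi=\xi-\mathbb E[\xi\mid Z]$ satisfies $\mathbb E\|\tilde\xi\|^2\ge n/2$. By (A.3) and (A.4),
$$2\int\epsilon\,d\omega\ge\bar\eta^2\Big(\tfrac12\mathbb E\,\tilde\xi'M\tilde\xi-\int\mathbb E\,r^2\,d\omega\Big)\ge\bar\eta^2c_1\delta^d/8.$$

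*Case (ii): $\dim\mathcal L\le n/2$.* Let $\Pi$ be the projection of $\mathbb R^n$ onto the orthogonal complement of $\{\mathbb E[\xi\,t(\xi)]:t\in\mathcal L\}$. Its rank is at least $n/2$. Put $u(q)=\Pi\,\mathbb E[\xi\,b^*(q,\xi)]$.

For $t\in\mathcal L$ and $e=b^*-t$, we have $u(q)=\Pi\,\mathbb E[\xi e]$. Use Bessel's inequality on $\{|e|\le1\}$ and $\|\xi\|=\sqrt n$ on $\{|e|>1\}$. Taking the infimum over $t$ gives
$$\|u(q)\|\le\sqrt{\epsilon(q)}+\sqrt n\,\epsilon(q).$$
If $\epsilon(q)\le1/n$, this implies $\|u(q)\|^2\le4\epsilon(q)$. Otherwise the same conclusion follows from $\|u(q)\|^2\le\mathbb E\,b^*(q,\xi)^2\le1/n$.

Since $u=\bar\eta\,\Pi(a+\mathbb E[\xi r])$ and $\|\mathbb E[\xi r]\|^2\le\mathbb Er^2$,
$$4\int\epsilon\,d\omega\ge\bar\eta^2\Big(\tfrac12\operatorname{tr}(\Pi M)-\int\mathbb E\,r^2\,d\omega\Big)\ge\bar\eta^2c_1\delta^d/8.$$

*Step 4. From medians to the share $p$.* Let $e_1,\dots,e_{2d}$ be the signed coordinate vectors. The caps $\mathcal C_i=\{q:q'e_i\ge d^{-1/2}\}$ cover the sphere. Let $X=(\iota,\xi)$, where $\iota$ is uniform on $\{1,\dots,2d\}$ and independent of $\xi$. With $w=|2p-1|$, set
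$$\nu_{(i,\xi)}=(1-w)\,\nu^*_\xi+w\operatorname{Unif}(O_i),$$
where $O_i$ is the ball of radius $1/(4\sqrt d)$ centered at $\operatorname{sign}(2p-1)e_i/2$.

Let $q\in\mathcal C_i$. By (A.4), $O_i$ lies above the hyperplane $\{q'y=b^*\}$ if $p>1/2$, and below it if $p<1/2$. The mass above the hyperplane is therefore $(1-w)/2+w1\{p>1/2\}=p$. Hence $b(q,(i,\xi))=b^*(q,\xi)$ for $q\in\mathcal C_i$.

A summary $z(i,\xi)$ with $J$ values defines $Z=(z(i,\xi))_{i\le2d}$, which has at most $J^{2d}\le e^{n/4}$ values. Likewise, $L$ regressors $B_l(i,\cdot)$ span a space of dimension at most $2dL\le n/2$. In either case, every available threshold $t(i,\cdot)$ belongs to a space $\mathcal L$ covered by Step 3.

For each $q$, apply (3.2) on the event $\{\iota=i\}$ for some $i$ with $q\in\mathcal C_i$. The loss at $q$ is at least $c\,\epsilon(q)/(2d)$. Integrate over $q$ and use $\delta^d\asymp n^{-d/(d-1)}$. ∎

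### A.5 Proofs for Section 5

**Proof of Theorem 5.** The grid has side $\ell\asymp L^{-1/(d-1)}$. Thus $\ell^d=o(N^{-1/2})$ and $\ell\ge c/N$. Steps 1 and 2 treat one half of the sample, conditional on the other.

*Step 1. Misclassification.* Let $\tilde t(q,x)$ equal the fitted threshold if $\widehat G(x)=G(x)\ne0$, and $b(q,x)$ otherwise. Replacing $(\widehat G,\widehat t)$ by $(G,\tilde t)$ changes each $\widehat\psi_i(q)$ and $\widehat\chi_i$ by at most $C1\{\widehat G_i\ne G_i\}$. By Assumption 4 and Markov's inequality, the averages change by $o_P(N^{-1/2})$, uniformly in $q$. In particular, $\widehat\pi_{AT}=\pi_{AT}+O_P(N^{-1/2})$.

*Step 2. Stochastic remainder.* Put $r_q=\psi_G(W;q,\tilde t)-\psi_G(W;q,b)$, so that $|r_q|\le C|\tilde t-b|$. By (A.2) and the bound on the weights,
$$\mathbb E_X(\tilde t-b)^2\le C\delta_N^2+C\min\Big\{\ell\int_{\Delta(q)}\gamma,\ \ell^2\Big\}.\tag{A.5}$$
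On each cube, $r_q$ is bounded and $CN$-Lipschitz in $q$. Apply Bernstein's inequality and a union bound over an $N^{-2}$-net of every cube. The centered empirical process of $r_q$ then has supremum
$$O_P\big((\delta_N+\ell)\sqrt{\log N}+N^{-1/2}\log N\big)=o_P(1).$$

*Step 3. Bias.* The conditional mean of $r_q$ is $\pi_{AT}[\sigma(q;\tilde t(q,\cdot))-\sigma(q)]$. Let $R_N(q)$ be $\sqrt N/\widehat\pi_{AT}$ times the average of this mean over the two halves. Steps 1 and 2 give the stated expansion, and $R_N\ge0$ by Lemma 1.

By (3.1) and (A.5), $\int R_N\,d\omega=O_P(\sqrt N(\delta_N^2+\ell^d))=o_P(1)$. If $\bar q$ is a Lebesgue point of $\gamma$, then $\int_{\Delta(q)}\gamma=O(\ell^{d-1})$, so $R_N(q)=o_P(1)$. If $d=2$, the term $\ell^2$ in (A.5) gives the uniform claim. This proves (a).

*Step 4. Coverage.* The inclusion $\mathcal B\subseteq CR$ holds exactly when
$$T_N:=\sup_q\sqrt N(\sigma(q)-\widehat\sigma(q))\le\widehat k.$$
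Since $R_N\ge0$, we have $T_N\le\sup_q(-\mathbb G_N(q))+o_P(1)$. For the reverse inequality, fix $\epsilon>0$. By Step 3, with probability tending to one, every cap of radius $\epsilon$ contains a direction with $R_N\le\epsilon$. Asymptotic equicontinuity of $\mathbb G_N$ then gives $T_N=\sup_q(-\mathbb G_N(q))+o_P(1)$. By the symmetry of $\mathbb G$, $T_N\Rightarrow\sup_q\mathbb G(q)$.

It remains to treat $\widehat k$. The preceding steps give $\sup_q|\widehat\sigma-\sigma|=O_P(N^{-1/2}+\ell^2)$. Combining this with Step 1, (A.5) and Hoeffding's inequality for $r_q^2$ on the same net yields
$$\sup_q\frac1N\sum_i\big(\widehat h_i(q)-h(W_i,q)\big)^2=o_P(1/\log N).$$
By the Gaussian maximal inequality on the net, $\widehat h_i$ can be replaced by $h(W_i,\cdot)$ in the multiplier process at a cost of $o_P(1)$.

The multiplier central limit theorem states that, for a Donsker class, this process converges conditionally to the limit of the empirical process (van der Vaart and Wellner, 1996, Theorem 2.9.6). The conditional law of its supremum thus converges in probability to the law of $\sup_q\mathbb G(q)$. That law is continuous, so $\Pr(T_N\le\widehat k)\to1-\alpha$. ∎
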